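# Identifying the support at the optimal speed in sparse coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the support of a Lasso solution $z^*$ is known, first-order methods converge at a rate set by the active atoms alone. Existing bounds on the time needed to find the support grow with its size, or rely on global properties of the dictionary $D$. We determine this time, up to logarithmic factors, from three quantities attached to the solution: the condition number $\kappa$ of the active Gram matrix, the slack $\delta$ of the inactive atoms in the optimality conditions, and the amplitude $V=\|D\,\mathrm{diag}(|z^*|)D^\top\|$. A randomized algorithm with one step size per atom converges linearly from the start, and finds the support with $\tilde O(\sqrt{\kappa(1+V/\delta)})$ multiplications by $D$ and $D^\top$. The inactive atoms may be arbitrarily correlated. We prove a matching lower bound for all randomized algorithms. In contrast, ISTA with oracle or learned step sizes can need polynomially many iterations on problems where our bound is polylogarithmic.

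## 1 Introduction

Sparse coding represents a signal $x\in\mathbb R^n$ with a few atoms of a dictionary $D\in\mathbb R^{n\times m}$. For $\lambda>0$, the code is a solution of the Lasso (Tibshirani, 1996),

$$
z^*\in\arg\min_{z\in\mathbb R^m}F(z),\qquad F(z)=\tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .
$$

ISTA (Daubechies et al., 2004), FISTA (Beck and Teboulle, 2009) and their versions with learned step sizes only multiply vectors by $D$ and $D^\top$. The number of these products is the depth of the corresponding unfolded network (Gregor and LeCun, 2010). It is also the relevant cost when $D$ is a fast transform.

On nondegenerate problems, ISTA identifies the support $S$ of $z^*$ after finitely many iterations and then converges linearly (Hale et al., 2008; Liang et al., 2014). Ablin et al. (2019) observed that the step size can then be raised from $1/L$ to $1/L_S$, where $L=\|D\|^2$ and $L_S=\|D_S\|^2$. After an identification time $T^*$, their Oracle-ISTA (OISTA) has a rate that depends only on the condition number $\kappa$ of $D_S^\top D_S$. Their Step-LISTA (SLISTA) network is designed to learn such steps. They give no bound on $T^*$, which leaves open whether a problem with a well-behaved solution is easy from the first iteration.

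Earlier work answers this only in part (see Appendix A). Explicit identification times require strong convexity of the whole problem, or are polynomial in $\|z^*\|/\delta$, where $\delta$ is the slack of the inactive atoms (Nutini et al., 2019; Sun et al., 2019). The latter grows like $\sqrt{|S|}$ even when $\kappa$, $\delta$ and the nonzero coefficients are of order one. Fast global rates are known under restricted eigenvalue conditions, which constrain all small sets of atoms (Agarwal et al., 2012; Lin and Xiao, 2015).

We show that no global condition is needed. Let $V=\|D\,\mathrm{diag}(|z^*|)D^\top\|$, which is at most $L_S\|z^*\|_\infty$. Then **the optimal identification time is $\sqrt{\kappa(1+V/\delta)}$, up to logarithmic factors.**

Section 3 builds an accelerated method that selects one step size per atom and keeps its output in a spectral ball. Section 4 shows that $F$ grows quadratically on this ball, and deduces the upper bound (Theorem 4.2). Section 5 proves the matching lower bound (Theorem 5.1), and shows that OISTA and SLISTA can be exponentially slower.

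We borrow several tools. The acceleration and restart schemes are those of Nesterov (2005, 2013). Minimizing over weighted Euclidean norms is a standard device (Bach et al., 2012). Our choice of steps is inspired by packing semidefinite solvers (Allen-Zhu et al., 2016) and by work on optimal diagonal preconditioning (Jambulapati et al., 2020; Kunstner et al., 2023), whose guarantees involve the condition number of the whole problem. The lower bound combines a chain in the style of Nemirovski and Yudin (1983) with a truncated likelihood ratio in the style of Simchowitz et al. (2018).

## 2 Notation and Framework

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, and $F^*=\min F$. Soft-thresholding is $\mathrm{ST}(u,a)=\mathrm{sign}(u)\max(|u|-a,0)$. Absolute values, maxima and inequalities between vectors are entrywise.

A *product* is one multiplication of a vector by $D$ or $D^\top$. We count products, and treat scalar equations and scalar convex problems as exactly solvable.

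Throughout, $m\ge2$ and $1\le\|D_j\|\le2$ for all $j$, which includes unit-norm atoms. We set $\bar L=4m\ge\|D\|^2$ and $k=\lceil\log_2(2\bar L)\rceil$.

**Framework.** A vector $z^*$ solves the Lasso if and only if $c^*=D^\top(x-Dz^*)$ satisfies $|c_j^*|\le\lambda$ and $c_j^*z_j^*=\lambda|z_j^*|$ for all $j$. Expanding the square then gives, for every $z$,

$$
F(z)-F^*=\tfrac12\|D(z-z^*)\|^2+\sum_j(\lambda|z_j|-c_j^*z_j). \tag{1}
$$

For $\alpha\in\mathbb R_+^m$, let $M(\alpha)=D\,\mathrm{diag}(\alpha)D^\top$. The map $\alpha\mapsto\|M(\alpha)\|$ is nondecreasing and sublinear. With the convention $0/0=0$,

$$
\alpha_j\le\|M(\alpha)\|,\qquad \|Dz\|^2\le\|M(\alpha)\|\sum_j z_j^2/\alpha_j . \tag{2}
$$

Thus $\|M(\alpha)\|\le1$ is the analogue, for a vector of step sizes, of the rule $\alpha\le1/L$. We measure distances by

$$
N(z)^2=\inf\Big\{\sum_j z_j^2/\gamma_j\ :\ \gamma\ge0,\ \|M(\gamma)\|\le1\Big\}.
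$$

**Definition 2.1 (Regular instance).** Let $V,\delta>0$. An instance is $(\kappa,V,\delta)$-*regular* if there are a solution $z^*$ and a nonempty set $S$ such that

1. $|c_j^*|\le\lambda-\delta$ for all $j\notin S$;
2. $D_S^\top D_S$ is invertible, with condition number at most $\kappa$;
3. $\|M(|z^*|)\|\le V$.

Its *local condition number* is $K=\kappa(1+V/\delta)$.

The set $S$ contains the support of $z^*$, and may also contain atoms with small slack. Any instance whose equicorrelation set $\{j:|c_j^*|=\lambda\}$ indexes independent atoms is regular for some parameters. This holds almost surely for a dictionary drawn from a density (Tibshirani, 2013).

As an example, let $x=D_Sz^\circ+e$, and let $\Pi$ project onto the orthogonal complement of the range of $D_S$. The usual conditions for support recovery (Wainwright, 2009) are $\|D_S^+D_j\|_1\le1-\gamma$ and $|D_j^\top\Pi e|\le\gamma\lambda/2$ for $j\notin S$. They give the first condition with $\delta=\gamma\lambda/2$.

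## 3 One step size per atom

OISTA takes a large step only when no new atom would enter the support. We let every atom take a large step, but charge it a price. Prices rise along the directions in which the steps are jointly too large. We also bound each coefficient by $V$ times its step size, a constraint that will be essential in Section 4.

**Steps as functions of prices.** Define

$$
\Omega=\{(\zeta,\alpha):1/\bar L\le\alpha\le65,\ |\zeta|\le V\alpha\},\qquad \varphi(\alpha)=\tfrac{k}{2(k+1)}\,\alpha^{1+1/k}.
$$

We have $\varphi(\alpha)\ge\alpha/8$ for $\alpha\ge1/\bar L$, and $\varphi(\alpha)\le\alpha/2$ for $\alpha\le1$. Given a center $z^{(0)}$, an accumulated gradient $g$ and a weight $A\ge0$, let

$$
P_j(\zeta,\alpha;q)=g_j\zeta+A\lambda|\zeta|+\frac{(\zeta-z_j^{(0)})^2}{2\alpha}+q\,\varphi(\alpha),\qquad \Phi_j(q)=\min_\Omega P_j(\cdot\,;q),
$$

where $q\ge0$ is the price. For fixed $\alpha$, the best $\zeta$ is the projection $\zeta_j(\alpha)$ of $\mathrm{ST}(z_j^{(0)}-\alpha g_j,\alpha A\lambda)$ onto $[-V\alpha,V\alpha]$. Let $\alpha_j(q)$ be the smallest optimal step at price $q$.

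**Lemma 3.1 (Scalar problem).** The function $\alpha_j$ is continuous, nonincreasing and tends to $1/\bar L$, and $\Phi_j'(q)=\varphi(\alpha_j(q))$. If $\alpha=\alpha_j(q)<65$, then for all $(\zeta',\alpha')\in\Omega$,

$$
P_j(\zeta',\alpha';q)\ge\Phi_j(q)+\frac{(\zeta'-\zeta_j(\alpha))^2}{6k\max(\alpha,\alpha')} .
$$

The proof is in Appendix B.1.

**Setting the prices.** The next procedure has an integer parameter $p\ge1$.

> **Algorithm 1: Probe$(q)$**
>
> Set $\beta=0$ and repeat the following round.
> 1. Set $\alpha=(\alpha_j(q_j))_j$ and draw $\xi\sim\mathcal N(0,I_n)$.
> 2. Set $r=M(\alpha)^p\xi/\|M(\alpha)^p\xi\|$, $\ c_j=(D_j^\top r)^2$ and $\rho=\sum_j\alpha_jc_j$.
> 3. If $\rho\le32$, return $(q,\ \alpha,\ \max(\beta,\alpha))$.
> 4. Set $\beta\leftarrow\max(\beta,32\alpha/\rho)$.
> 5. Find $b>0$ with $\sum_j\alpha_j(q_j+bc_j)\,c_j=\rho/2$, and set $q\leftarrow q+bc$.

The equation in step 5 has a solution, since its left side decreases continuously from $\rho$ to $\|D^\top r\|^2/\bar L\le1$.

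**Lemma 3.2 (Probing).** Let Probe$(q)$ return $(q^+,\alpha^+,\beta)$, and let $B$ be the sum of its increments $b$. Then $1/\bar L\le\beta_j\le65$, and:

(a) $\langle q^+-q,\gamma\rangle\le B\,\|M(\gamma)\|$ for every $\gamma\ge0$;

(b) $\sum_j\Phi_j(q_j^+)\ge\sum_jP_j(\zeta_j(\beta_j),\beta_j;q_j)+2B$;

(c) with probability at least $1-100k\sqrt m\,2^{-p/2}$, the call uses $O(kp^2)$ products, $\|M(\alpha^+)\|\le64$ and $\|M(\beta)\|\le320k$.

We say that the call *succeeds* when the event in (c) occurs.

*Sketch of proof (full proof in Appendix B.2).* Step 5 makes the increase of the $\Phi_j$ pay for the increase of the prices. Each round also reduces $\mathrm{tr}\,M(\alpha)^{2p+1}$ by a constant factor in expectation, however many eigenvalues are large. ∎

**Acceleration.** Let $C_0=1152k^2$, $a_t=t/(2C_0)$, $A_t=a_1+\dots+a_t$ and $\tau_t=a_t/A_t$. We write $\zeta(\alpha)=(\zeta_j(\alpha_j))_j$.

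> **Algorithm 2: Epoch$(z^{(0)},T)$**
>
> Set $g=0$, $A=0$, $(q,\alpha,\beta)=\mathrm{Probe}(0)$ and $w^{(0)}=\zeta(\alpha)$.
>
> For $t=1,\dots,T$:
> 1. Set $y^{(t)}=(1-\tau_t)z^{(t-1)}+\tau_tw^{(t-1)}$.
> 2. Set $g\leftarrow g+a_tD^\top(Dy^{(t)}-x)$ and $A\leftarrow A_t$.
> 3. Set $(q,\alpha,\beta)\leftarrow\mathrm{Probe}(q)$.
> 4. Set $w^{(t)}=\zeta(\alpha)$ and $z^{(t)}=(1-\tau_t)z^{(t-1)}+\tau_t\zeta(\beta)$.
>
> Return $z^{(T)}$.

**Proposition 3.3 (One epoch).** Suppose that all calls to Probe succeed. Then $\|M(|z^{(T)}|)\|\le320kV$, and for every $u$ with $\|M(|u|)\|\le V$,

$$
F(z^{(T)})-F(u)\le\frac{2304\,k^2\,N(u-z^{(0)})^2}{T^2}.
$$

*Sketch of proof (full proof in Appendix B.3).* We run an estimate sequence argument jointly in the code and the steps. Lemma 3.1 provides the strong convexity. By Lemma 3.2(a), the prices charged to $u$ are smaller than the gain in Lemma 3.2(b). ∎

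Taking $\gamma=\mathbf 1_S/L_S$ shows that $N(z^*)^2\le L_S\|z^*\|^2$. Started at zero, one epoch therefore has an accelerated form of the sublinear rate of OISTA, with no identification phase. This needs no regularity, since $V=2\|x\|^2/\lambda$ is always valid.

## 4 Identifying the support

A linear rate follows from restarts when $F$ grows quadratically. However, a small $K$ does not give such growth with a good constant.

**Example.** Let $\sigma\in\{\pm1\}^s$ have zero sum, and take $D=[I_s,\ \sigma/\sqrt s]$, $x=3\cdot\mathbf 1$ and $\lambda=1$. Then $z^*=(2\cdot\mathbf 1,0)$ and $K=3$. The point $z=(2\cdot\mathbf 1-\sigma,\sqrt s)$ has $\|z-z^*\|^2=2s$, whereas $F(z)-F^*=\sqrt s$.

In this example one inactive atom with a large coefficient imitates many active ones, and $\|M(|z|)\|\ge\sqrt s$. The next lemma shows that a large value of $\|M(|z|)\|$ is the only obstruction. Combining slack with injectivity on $S$ is classical (Grasmair et al., 2011). The spectral bound is what removes the dependence on $|S|$.

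**Lemma 4.1 (Quadratic growth on a spectral ball).** On a $(\kappa,V,\delta)$-regular instance, if $\|M(|z|)\|\le W$ with $W>0$, then

$$
N(z-z^*)^2\le8\kappa(1+W/\delta)\,(F(z)-F^*).
$$

*Proof.* Let $\Delta=F(z)-F^*$. Write $z-z^*=y+d$, with $y$ supported on $S$ and $d$ outside $S$, so that $|d|\le|z|$. By (1), $\|D(y+d)\|^2\le2\Delta$ and $\|d\|_1\le\Delta/\delta$. By (2) with $\alpha=|d|$, we have $\|Dd\|^2\le W\Delta/\delta$. Hence

$$
L_S\|y\|^2\le\kappa\|Dy\|^2\le\kappa(4+2W/\delta)\Delta .
$$

The vector $\gamma=\frac12(\mathbf 1_S/L_S+|d|/W)$ satisfies $\|M(\gamma)\|\le1$. It gives $N(z-z^*)^2\le2L_S\|y\|^2+2W\|d\|_1$, and the claim follows. ∎

The output of an epoch lies in such a ball, which yields our main result.

**Theorem 4.2.** Consider a $(\kappa,V,\delta)$-regular instance, and let $\eta\in(0,1)$. Starting from $z_0=0$, set $z_i=\mathrm{Epoch}(z_{i-1},T)$ for $i=1,\dots,R$, with

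$$
T=\lceil3500\,k^{3/2}\sqrt K\,\rceil,\qquad p=\lceil2\log_2(100k\sqrt m\,R(T+1)/\eta)\rceil .
$$

With probability at least $1-\eta$, the following statements hold.

(i) *Global linear rate.* For every $i\le R$, $\ F(z_i)-F^*\le2^{-i}(F(0)-F^*)$.

(ii) *Identification.* Take $R=\lceil\log_2(20mK^2)\rceil$. The set $\hat S=\{j:|D_j^\top(x-Dz_R)|>\lambda-\delta/2\}$ satisfies $\mathrm{supp}(z^*)\subset\hat S\subset S$, and the number of products used to compute it is

$$
O\big(\sqrt K\,\log^{11/2}(mK/\eta)\big).
$$

(iii) *Oracle rate.* For $\varepsilon\le1/2$, a further $O(\sqrt\kappa\log(1/\varepsilon)+\log m)$ products give a point $z$ with $F(z)-F^*\le\varepsilon(F(0)-F^*)$.

*Proof.* By Lemma 3.2(c), all $R(T+1)$ calls succeed with probability at least $1-\eta$. On this event, $\|M(|z_i|)\|\le320kV$ for every $i$. Proposition 3.3 with $u=z^*$, followed by Lemma 4.1, gives

$$
F(z_i)-F^*\le\frac{2304k^2\cdot8\cdot320kK}{T^2}\,(F(z_{i-1})-F^*)\le\tfrac12(F(z_{i-1})-F^*).
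$$

This proves (i).

By (1) and (2), $F(0)-F^*=\frac12\|Dz^*\|^2\le\frac12V\|z^*\|_1\le\frac12mV^2$. Since $V\le K\delta$, the choice of $R$ gives $F(z_R)-F^*\le\delta^2/40$. By (1), $|D_j^\top D(z_R-z^*)|\le2\delta/\sqrt{20}<\delta/2$ for all $j$, which gives both inclusions. The number of products is $O(RTkp^2)$. This proves (ii).

For (iii), run FISTA on the atoms in $\hat S$, with backtracking that starts from the Lipschitz estimate $1$ and doubles it. The restricted problem has solution $z^*$ and condition number at most $\kappa$. By Beck and Teboulle (2009), $t$ iterations from $z$ leave a gap of at most $4L_{\hat S}\|z-z^*\|^2/t^2\le8\kappa(F(z)-F^*)/t^2$. Restarting every $\lceil4\sqrt\kappa\,\rceil$ iterations halves the gap each time. If the Lipschitz estimate is kept across restarts, there are $O(\log m)$ doublings in total. ∎

When $K$ is bounded, a polylogarithmic number of products thus finds the support, whatever its size and whatever the correlations between the other atoms. The algorithm needs only upper bounds on $\kappa$ and $V$, and a lower bound on $\delta$.

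## 5 Lower bounds

**All randomized algorithms.** The term $\sqrt\kappa\log(1/\varepsilon)$ is the cost of ordinary least squares with condition number $\kappa$, even for randomized methods (Dereziński et al., 2026; Shamir, 2026). The next theorem shows that the identification term is also necessary, including the way $\kappa$ and $V/\delta$ multiply. The algorithm knows $x$, $\lambda$ and the three parameters. It accesses $D$ through products and is otherwise unrestricted.

**Theorem 5.1.** Let $\kappa\ge60$ and $V\ge80\delta>0$. There is a distribution on $(\kappa,V,\delta)$-regular instances, with $S=\mathrm{supp}(z^*)$, $\|D\|^2\le10$ and $m,n=O(K^6)$, on which every randomized algorithm using at most $\sqrt K/50-3$ products outputs $S$ with probability less than $1/10$.

*Sketch of proof (full proof in Appendix C.1).* The atoms form a chain whose number of layers is of order $\sqrt K$. The support in layer $i$ encodes a sign vector $\sigma_i$. Consecutive layers are linked by a random orthogonal matrix that nearly maps $\sigma_{i-1}$ to $\sigma_i$. A change of measure shows that each product uncovers at most one more layer. ∎

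The dimensions are polynomial in $K$, so Theorems 4.2 and 5.1 agree up to a power of $\log K$ on these instances.

**Oracle and learned step sizes.** Call a method *anonymous* if $z^{(0)}=0$ and

$$
z_j^{(t+1)}=f_t\Big((D^\top x)_j,\ \big(z_j^{(i)},(D^\top Dz^{(i)})_j\big)_{i\le t}\Big),
$$

where $f_t$ may depend on the whole instance but not on $j$. ISTA, FISTA and OISTA are anonymous. So is SLISTA, even when trained on the instance itself.

**Proposition 5.2.** For every $T\ge1$, there is a regular instance with $m=200T^3$ and $K\le6$ on which every anonymous method satisfies, for all $t\le T$,

$$
\mathrm{supp}(z^{(t)})\ne\mathrm{supp}(z^*)\qquad\text{and}\qquad F(z^{(t)})-F^*\ge\tfrac34(F(0)-F^*).
$$

*Sketch of proof (full proof in Appendix C.2).* The inactive atoms come in $T$ batches. Batch $t$ has the same history as the active atoms until iteration $t$. ∎

On this instance OISTA has $T^*=\Omega(m^{1/3})$, while Theorem 4.2 needs $O(\log^{11/2}m)$ products.

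## 6 Conclusion

The conditioning of the active atoms, the slack of the inactive ones and the amplitude of the solution determine the worst-case cost of finding the Lasso support, up to logarithmic factors. Oracle and learned scalar step sizes cannot attain this cost. One step size per atom, tied to a bound on the corresponding coefficient, does.

These results are theoretical: the constants are large, and we ran no experiments. Reducing the logarithmic factors, and learning the prices instead of probing for them, are natural next steps.

## A Summary of identification bounds

Constants are omitted. The second and third rows combine the published rates with the threshold test of Theorem 4.2(ii), a form of safe screening (Ndiaye et al., 2017).

| Method | Cost of identification | Remarks |
|---|---|---|
| ISTA (Nutini et al., 2019) | $(L/\mu)\log(L\lVert z^*\rVert/\delta)$ | Needs $D^\top D\succeq\mu I$, so $m\le n$ |
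| FISTA (Beck and Teboulle, 2009) | $\sqrt L\,\lVert z^*\rVert/\delta$ | Grows with the support size and with $L$ |
| Accelerated coordinate descent (Fercoq and Richtárik, 2015) | $\sqrt{L_S}\,\lVert z^*\rVert/\delta$ passes | Accesses single columns; grows with the support size |
| OISTA (Ablin et al., 2019) | Finite | Can be $\Omega(m^{1/3})$ with $K\le6$ |
| **Theorem 4.2** | $\sqrt{\kappa(1+V/\delta)}$ times logarithms | Optimal up to the logarithms |

## B Proofs of Section 3's results

### B.1 Proof of Lemma 3.1

We drop the index $j$ and write $z^0$ for the center. The function $G(\alpha)=P(\zeta(\alpha),\alpha;0)$ is continuous. It is convex, as a partial minimum of a jointly convex function. The step $\alpha(q)$ is the smallest minimizer of $G+q\varphi$ on $[1/\bar L,65]$.

Adding the optimality inequalities at two prices shows that $\alpha(\cdot)$ is nonincreasing. For $q>0$ the minimizer is unique by strict convexity, and hence continuous in $q$ by compactness. As $q\downarrow0$, its limit minimizes $G$ and is at most $\alpha(0)$, so it equals $\alpha(0)$. As $q\to\infty$, it tends to $1/\bar L$ because $G$ is bounded. Finally, $\Phi$ is concave with the continuous supergradient $\varphi(\alpha(q))$, which is therefore its derivative.

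Now suppose $\alpha=\alpha(q)<65$. Let $\zeta=\zeta(\alpha)$, $v=(\zeta-z^0)/\alpha$ and $\bar\alpha=\max(\alpha,\alpha')$. Increasing $\alpha$ with $\zeta$ fixed is feasible, so $q\varphi'(\alpha)\ge v^2/2$. That is, $q\alpha^{1/k}\ge v^2$.

By first-order optimality on $\Omega$, the difference $P(\zeta',\alpha';q)-\Phi(q)$ is at least the Bregman divergence of the smooth part of $P$, namely

$$
\frac{(\zeta'-z^0-\alpha'v)^2}{2\alpha'}+q\big[\varphi(\alpha')-\varphi(\alpha)-\varphi'(\alpha)(\alpha'-\alpha)\big].
$$

Between $\alpha$ and $\alpha'$ we have $\varphi''\ge\alpha^{1/k}/(2k\bar\alpha)$. Set $X=\zeta'-z^0-\alpha'v$ and $Y=(\alpha'-\alpha)v$. The divergence is at least

$$
\frac{X^2}{2\bar\alpha}+\frac{Y^2}{4k\bar\alpha}\ge\frac{(X+Y)^2}{(2+4k)\bar\alpha}.
$$

Since $X+Y=\zeta'-\zeta$ and $2+4k\le6k$, the lemma follows. ∎

### B.2 Proof of Lemma 3.2

Steps only decrease during a call, so $\alpha_j(q_j^+)\le\beta_j\le\alpha_j(q_j)$.

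**(a)** A round increases $\langle q,\gamma\rangle$ by $b\,r^\top M(\gamma)r\le b\|M(\gamma)\|$.

**(b)** Consider a round that raises the prices from $q'$ to $q''$. For $u\in[q_j',q_j'']$, we have $32\alpha_j(q_j'')/\rho\le\min(\alpha_j(u),\beta_j)$. By step 5 and the bound $\varphi(\alpha)\ge\alpha/8$,

$$
16b=\sum_j\frac{32\alpha_j(q_j'')}{\rho}(q_j''-q_j')\le8\sum_j\int_{q_j'}^{q_j''}\varphi\big(\min(\alpha_j(u),\beta_j)\big)\,du .
$$

By continuity there is $\hat q_j\in[q_j,q_j^+]$ with $\alpha_j(\hat q_j)=\beta_j$. Lemma 3.1 gives

$$
\Phi_j(q_j^+)=\Phi_j(\hat q_j)+\int_{\hat q_j}^{q_j^+}\varphi(\alpha_j(u))\,du
=P_j(\zeta_j(\beta_j),\beta_j;q_j)+\int_{q_j}^{q_j^+}\varphi\big(\min(\alpha_j(u),\beta_j)\big)\,du .
$$

Summing the first display over rounds and the second over $j$ proves (b).

**(c)** We bound the number of rounds, then the error of $\rho$, then the norms.

*Number of rounds.* Fix a round and condition on the past. Write $M=M(\alpha)$ and $Z=\mathrm{tr}\,M^{2p+1}$. Let

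$$
\tilde c_j=(D_j^\top M^p\xi)^2,\qquad s_j=\mathbb E\tilde c_j=D_j^\top M^{2p}D_j>0,\qquad X=\sum_j\alpha_j\tilde c_j,\qquad Y=\sum_j\alpha_j\tilde c_j^2/s_j .
$$

Then $\mathbb EX=Z$ and $\mathbb EY=3Z$. By Cauchy–Schwarz, $X^2/Y\le Z$ and $\mathbb E[X^2/Y]\ge Z/3$.

Suppose that the round is not the last, and let $\alpha'$ be the next steps. Step 5 gives $\sum_j(\alpha_j-\alpha_j')\tilde c_j=X/2$. By Cauchy–Schwarz again, $\sum_j(\alpha_j-\alpha_j')s_j\ge X^2/(4Y)$.

Let $M'=M(\alpha')\preceq M$. If $e$ is a unit eigenvector of $M'$ with eigenvalue $\mu$, Jensen's inequality gives $e^\top M^{2p}e\ge(e^\top Me)^{2p}\ge\mu^{2p}$. Hence

$$
\mathrm{tr}\,M'^{\,2p+1}\le\mathrm{tr}(M'M^{2p})=\sum_j\alpha_j's_j\le Z-\frac{X^2}{4Y}.
$$

If we set $Z=0$ after the last round, each round therefore multiplies $\mathbb EZ$ by at most $11/12$.

Initially $Z\le m(65\bar L)^{2p+1}$, while a round that is not the last has $Z>32^{2p+1}$. Note that $(11/12)^8<1/2$ and $65\bar L/32\le4^k$. We may assume $m\le2^p$, since (c) is otherwise vacuous. By Markov's inequality, the probability of more than $64kp+1$ rounds is at most $2^{-8kp}\,m\,4^{k(2p+1)}\le2^{-p}$. Each round uses $2p+1$ products.

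*Error of $\rho$.* This is the usual power method estimate (Kuczyński and Woźniakowski, 1992). Let $1=\mu_1\ge\mu_2\ge\dots$ be the nonzero eigenvalues of $M/\|M\|$, of which there are at most $m$. Let $\xi_i$ be the corresponding coordinates of $\xi$.

If $\rho<\|M\|/2$, then $\sum_i\mu_i^{2p}(\mu_i-\frac12)\xi_i^2<0$. This forces $\xi_1^2<4^{-p}\sum_{i\ge2}\xi_i^2$, an event of probability at most $\sqrt m\,2^{-p}$.

Outside an event of probability $66kp\sqrt m\,2^{-p}\le100k\sqrt m\,2^{-p/2}$, there are thus at most $64kp+1$ rounds, and each has $\rho\ge\|M\|/2$.

*Norms.* The last round gives $\|M(\alpha^+)\|\le64$. Group the other rounds by the integer $i$ for which $2^{i-1}<\|M\|\le2^i$, so that $6\le i\le k+6$. Let $\alpha^{[i]}$ be the steps in the first round of group $i$. Throughout that group, $32\alpha/\rho\le128\cdot2^{-i}\alpha^{[i]}$. Therefore $\|M(\beta)\|\le64+128(k+1)\le320k$. ∎

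### B.3 Proof of Proposition 3.3

Let $(q^{(t)},\alpha^{(t)},\beta^{(t)})$ be the output of call $t$, and let $\hat w^{(t)}=\zeta(\beta^{(t)})$. Since $\tau_1=1$, the point $z^{(T)}$ is a convex combination of $\hat w^{(1)},\dots,\hat w^{(T)}$. As $|\hat w^{(t)}|\le V\beta^{(t)}$, we get $\|M(|z^{(T)}|)\|\le320kV$.

Let $l_t(z)=F(z)-\frac12\|D(z-y^{(t)})\|^2$. This is $F$ with its quadratic part linearized at $y^{(t)}$, so it is convex and at most $F$. On $\Omega^m$, define

$$
\Psi_t(z,\alpha;q)=\sum_{i\le t}a_il_i(z)+\sum_j\Big[\frac{(z_j-z_j^{(0)})^2}{2\alpha_j}+q_j\varphi(\alpha_j)\Big].
$$

Up to a constant, $\Psi_t$ is the sum of the functions $P_j$ used in call $t$. Its minimum $\Psi_t^*$ at prices $q^{(t)}$ is thus attained at $(w^{(t)},\alpha^{(t)})$. Let $B_t$ be the sum of all increments $b$ in calls $0,\dots,t$. We claim that

$$
\Psi_t^*\ge A_tF(z^{(t)})+2B_t. \tag{3}
$$

For $t=0$, this follows from Lemma 3.2(b) and $\Psi_0\ge0$.

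Let $t\ge1$ and $d=\hat w^{(t)}-w^{(t-1)}$. By (2), $\alpha_j^{(t-1)}\le64$, so Lemma 3.1 applies to $\Psi_{t-1}$. Moreover, $\|M(\max(\alpha^{(t-1)},\beta^{(t)}))\|\le384k$. Using Lemma 3.2(b), then Lemma 3.1 and (2),

$$
\begin{aligned}
\Psi_t^*-2(B_t-B_{t-1})&\ge\Psi_{t-1}(\hat w^{(t)},\beta^{(t)};q^{(t-1)})+a_tl_t(\hat w^{(t)})\\
&\ge\Psi_{t-1}^*+\frac{\|Dd\|^2}{2C_0}+a_tl_t(\hat w^{(t)}).
\end{aligned}
$$

On the other hand, $z^{(t)}-y^{(t)}=\tau_td$ and $A_t\tau_t^2\le1/C_0$. Convexity of $l_t$ gives

$$
A_tF(z^{(t)})\le A_{t-1}F(z^{(t-1)})+a_tl_t(\hat w^{(t)})+\frac{\|Dd\|^2}{2C_0}.
$$

These two inequalities prove (3) by induction.

Now take $\gamma\ge0$ with $\|M(\gamma)\|\le1$, and set $\bar\gamma=\max(\gamma,|u|/V,\mathbf 1/\bar L)$. Then $\bar\gamma\le\mathbf 1$, $(u,\bar\gamma)\in\Omega^m$ and $\|M(\bar\gamma)\|\le3$. By Lemma 3.2(a) and the bound $\varphi(\bar\gamma_j)\le\bar\gamma_j/2$,

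$$
\Psi_T^*\le A_TF(u)+\sum_j\frac{(u_j-z_j^{(0)})^2}{2\gamma_j}+\tfrac32B_T .
$$

Combine this with (3), minimize over $\gamma$, and use $A_T\ge T^2/(4C_0)$. ∎

## C Proofs of Section 5's results

### C.1 Proof of Theorem 5.1

**A hidden chain.** Let $\sigma_1=\mathbf 1\in\mathbb R^s$, and let $\sigma_2,\dots,\sigma_h$ be independent uniform sign vectors. Given these, draw $U_2,\dots,U_h$ independently, with $U_i$ Haar distributed on the orthogonal group conditionally on

$$
\|U_i\sigma_{i-1}-\sigma_i\|\le1/s. \tag{4}
$$

In a *forward round*, an algorithm applies each $U_i$ to one vector of its choice. In a *backward round*, it applies each $U_i^\top$ to one vector.

**Lemma C.1.** Let $h\ge2$, $s\ge49$ and $H=8h^2\ln s$, and suppose $h(H+1)\le\sqrt s$. An algorithm using at most $h-2$ rounds outputs $\sigma_h$ with probability at most $1/s$.

*Proof.* By fixing its random seed, we may assume that the algorithm is deterministic. We may also assume that it uses exactly $h-2$ rounds, and that each query is a unit vector orthogonal to the subspace on which the queried map is already known. After $t$ rounds, $U_i$ is then known on a subspace $X_i^t$ of dimension $t$, with image $Y_i^t$.

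Let $Z_i^t$ be spanned by $Y_i^t$, by $X_{i+1}^t$, and by the query to $U_{i+1}$ or $U_i^\top$ in round $t+1$, whenever these exist. We also add the output to $Z_h^{h-2}$. Each $Z_i^t$ is determined by the transcript of the first $t$ rounds, and has dimension at most $2h-3$. With $\Pi$ denoting orthogonal projection, set

$$
I_i^t=\|\Pi_{Z_i^t}\sigma_i\|^2,\qquad J_i^t=\|\Pi_{Y_i^t}\sigma_i\|^2\le I_i^t .
$$

By (4), $\|\Pi_{X_i^t}\sigma_{i-1}\|^2$ differs from $J_i^t$ by at most $1$. A forward round has $X_i^{t+1}\subset Z_{i-1}^t$, and a backward round has $Y_i^{t+1}\subset Z_i^t$. In both cases,

$$
J_i^{t+1}\le\max(I_{i-1}^t,I_i^t)+1. \tag{5}
$$

For $0\le t\le h-2$, let $\mathcal E_t$ be the event

$$
J_i^t\le\sqrt s\ \text{ for all }i\ge t+2,\qquad\text{and}\qquad\sum_{i\ge t+2}(I_i^t-J_i^t)>H .
$$

We show that $\mathbb P(\mathcal E_t)\le s^{-h^2}$.

*Change of measure.* Let $\mathbb P_0$ be the law under which $U_{t+2},\dots,U_h$ are instead unconditioned Haar matrices, independent of everything else. Under $\mathbb P_0$, the vectors $\sigma_{t+2},\dots,\sigma_h$ are independent of the transcript.

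Given the signs and the first $t$ rounds, these matrices remain independent under $\mathbb P_0$, and each is a uniform isometry from $(X_i^t)^\perp$ to $(Y_i^t)^\perp$. This follows by induction on the rounds, because a uniform isometry conditioned on the image or preimage of one vector is uniform on the orthogonal complement (compare Dereziński et al., 2026, Theorem 3.1).

The density of the signs and transcript under $\mathbb P$, relative to $\mathbb P_0$, is therefore $\prod_{i\ge t+2}\Lambda_i$. Here $\Lambda_i$ is the conditional $\mathbb P_0$-probability of (4), divided by its unconditional probability.

*Bound on $\Lambda_i$.* A cap of angle $\vartheta\le\pi/2$ on the unit sphere of $\mathbb R^d$ has measure between $(\sin\vartheta)^{d-1}/(2d)$ and $(\sin\vartheta)^{d-1}$. This follows by comparing the cap with its flat base and with the hemisphere over that base. With $\epsilon=s^{-3/2}$, the denominator of $\Lambda_i$ is thus at least $\epsilon^{s-1}/(4s)$.

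Suppose $J_i^t\le\sqrt s$ and $\Lambda_i>0$. Then $\omega=\|\Pi_{X_i^t}\sigma_{i-1}\|^2/s$ is at most $(J_i^t+1)/s\le2/\sqrt s$. The component of $U_i\sigma_{i-1}/\sqrt s$ in $(Y_i^t)^\perp$ is uniform on a sphere of radius $\sqrt{1-\omega}$ in dimension $s-t$. A ball of radius $\epsilon$ meets this sphere in a cap with $\sin\vartheta\le\epsilon/\sqrt{1-\omega}$. Using $-\ln(1-\omega)\le\omega+\omega^2$,

$$
\Lambda_i\le4s\,\epsilon^{-t}(1-\omega)^{-s/2}\le4e^{5/2}s^{1+3t/2}e^{J_i^t/2}\le s^{2h}e^{J_i^t/2}.
$$

*Bound on $\mathbb P(\mathcal E_t)$.* Let $\Pi$ be a projector of rank $d$, let $\sigma$ be a uniform sign vector, and let $\xi$ be standard Gaussian. For $0<\nu<1$,

$$
\mathbb Ee^{\nu\|\Pi\sigma\|^2/2}=\mathbb Ee^{\sqrt\nu\langle\Pi\xi,\sigma\rangle}\le\mathbb Ee^{\nu\|\Pi\xi\|^2/2}=(1-\nu)^{-d/2}.
$$

Take $\nu=1-1/s$ and use $I_i^t\le s$. For $i\ge t+2$, this gives $\mathbb E_0[e^{I_i^t/2}\mid\text{transcript}]\le s^h$. By conditional independence,

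$$
\mathbb P(\mathcal E_t)\le s^{2h^2}e^{-H/2}\;\mathbb E_0\prod_{i\ge t+2}e^{I_i^t/2}\le s^{3h^2}e^{-H/2}=s^{-h^2}.
$$

*Conclusion.* With probability at least $1-1/s$, no $\mathcal E_t$ occurs. We then have $I_i^t\le(t+1)(H+1)$ for all $i\ge t+2$, by induction on $t$. The case $t=0$ holds because $J_i^0=0$. For the induction step, (5) gives $J_i^{t+1}\le(t+1)(H+1)+1\le\sqrt s$ for $i\ge t+3$. Since $\mathcal E_{t+1}$ does not occur, $I_i^{t+1}\le J_i^{t+1}+H$.

In particular $I_h^{h-2}<s$. So $\sigma_h\notin Z_h^{h-2}$, and $\sigma_h$ is not the output. ∎

**The instance.** Set

$$
\ell=2\lfloor\kappa/60\rfloor,\qquad\theta=40\delta/V\le\tfrac12,\qquad h=\lfloor\sqrt{\ell/\theta}\rfloor,\qquad s=\lceil CK^4\rceil,
$$

where $C$ is a large absolute constant. Then $K/2500\le\ell/\theta\le K$, and the hypotheses of Lemma C.1 hold. We build a $(30\ell,40,\theta)$-regular instance with $\lambda=1$. Multiplying $x$ and $\lambda$ by $V/40$ makes it $(\kappa,V,\delta)$-regular.

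Let $E\in\mathbb R^{s\ell\times s}$ have columns with disjoint supports, each with $\ell/2$ entries $\ell^{-1/2}$ and $\ell/2$ entries $-\ell^{-1/2}$. Thus $E^\top E=I$ and $E^\top\mathbf 1=0$. Define

$$
a_i=1+\frac{\theta(h-i)(h-i+1)}{2\ell}\in[1,\tfrac32].
$$

Layer $i\le h$ has variables $y_i\in\mathbb R^{s\ell}$ and $u_i^+,u_i^-\in\mathbb R^s$. It contributes the four blocks of rows below, where the term in $y_0$ is omitted. The last column defines a reference residual $r^\circ$.

| Block of $Dz$ | Block of $x$ | Block of $r^\circ$ |
|---|---|---|
| $E^\top y_i-U_iE^\top y_{i-1}$ | $(a_1\sqrt\ell+h\theta/\sqrt\ell)\mathbf 1$ if $i=1$, else $0$ | $(h-i+1)\theta\sigma_i/\sqrt\ell$ |
| $(I-EE^\top)y_i$ | $3\cdot\mathbf 1$ | $\mathbf 1$ |
| $E^\top y_i/\sqrt\ell-u_i^++u_i^-$ | $0$ | $-\theta\sigma_i$ |
| $u_i^++u_i^-$ | $(a_i+1-2\theta)\mathbf 1$ | $(1-\theta)\mathbf 1$ |

The squared column norms lie in $[1,2]$. Adding the contributions of the four blocks gives $\|D\|^2\le4+1+3+2=10$. The dimensions are $O(hs\ell)=O(K^6)$, and $x$ is deterministic.

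**Regularity.** Define $z^\circ$ by

$$
y_i=2\cdot\mathbf 1+a_i\sqrt\ell\,E\sigma_i,\qquad u_i^\pm=(a_i-\theta)(\mathbf 1\pm\sigma_i)/2 .
$$

Let $S$ be its support. The entries of $z^\circ$ on $S$ lie in $[\frac12,\frac72]$.

The set $S$ contains exactly one atom from each pair $(u^+_{ij},u^-_{ij})$. The last three blocks and the inequality $(v-w)^2+w^2\ge(v^2+w^2)/3$ therefore give $D_S^\top D_S\succeq I/(3\ell)$. So the condition number is at most $30\ell$.

Let $c^\circ$ equal $1$ on $S$ and $1-2\theta$ elsewhere. If $U_i\sigma_{i-1}=\sigma_i$ held exactly, substitution would give $x-Dz^\circ=r^\circ$ and $D^\top r^\circ=c^\circ$, using $a_{i-1}-a_i=(h-i+1)\theta/\ell$. Under (4), these two identities have errors of norm at most $\frac32\sqrt{\ell h}/s$ and $\sqrt h/s$. Hence

$$
D^\top(x-Dz^\circ)=c^\circ+e,\qquad\|e\|\le6\sqrt{\ell h}/s\le\theta/(31\ell),
$$

where the last inequality holds for $C$ large enough.

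Let $z^*$ equal $z_S^\circ+(D_S^\top D_S)^{-1}e_S$ on $S$, and zero elsewhere. Then $\|z^*-z^\circ\|\le3\ell\|e\|\le1/20$, so the entries of $z^*$ on $S$ lie in $(0,4]$. Its correlations $D^\top(x-Dz^*)$ equal $1$ on $S$. Elsewhere they differ from $1-2\theta$ by at most $(1+30\ell)\|e\|\le\theta$.

Thus $z^*$ solves the Lasso, with support $S$ and slack at least $\theta$. Finally, $\|M(|z^*|)\|\le4\|D\|^2\le40$.

**Reduction.** A product with $D$ can be simulated by one forward round, and a product with $D^\top$ by one backward round. The set $S$ determines $\sigma_h$. Since $h-2\ge\sqrt K/50-3$, Lemma C.1 proves the theorem. ∎

### C.2 Proof of Proposition 5.2

**The instance.** Choose disjoint sets $B_1,\dots,B_T$, each of $m/(4T)$ indices. Let $S_t$ be the complement of $B_1\cup\dots\cup B_t$, and let $S=S_T$, so that $|S|=3m/4$. Set $d_t=(T+1-t)/(9T^2)$ and $e_t=d_1+\dots+d_t\le1/9$.

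Let $\pi_0=0$. For $t\ge1$, define $\pi_t\in\mathbb R^m$ by

$$
\pi_t=\begin{cases}1&\text{on }B_1\cup\dots\cup B_{t-1},\\ 1+(1-e_t)(4T-t)&\text{on }B_t,\\ e_t&\text{on }S_t.\end{cases}
$$

Then $\pi_t-\mathbf 1$ is supported on $S_{t-1}$ and has zero sum. Let $G\in\mathbb R^{T\times m}$ have rows $\sqrt{6T/m}\,(\pi_t-\pi_{t-1})^\top$, and take

$$
D=\begin{pmatrix}I_m\\G\end{pmatrix},\qquad x=\begin{pmatrix}2\cdot\mathbf 1\\0\end{pmatrix},\qquad\lambda=1 .
$$

Each column of $G$ has squared norm at most $6T(1+32T^2)/m\le1$.

**Regularity.** Let $\bar\pi=\frac1T\sum_t\pi_t$. On $S$ it equals a constant $\bar e\le1/9$, and elsewhere it lies in $[\frac83,5]$. Summation by parts gives $G^\top G\mathbf 1_S=\bar\pi/2$.

Set $\zeta=1/(1+\bar e/2)\in[\frac{18}{19},1]$ and $z^*=\zeta\mathbf 1_S$. The correlations $2\cdot\mathbf 1-z^*-\zeta\bar\pi/2$ equal $1$ on $S$, and lie in $[-\frac12,\frac34]$ elsewhere. So $z^*$ is the solution, and we can take $\delta=1/4$.

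Also $\|G_S\|^2=\frac92T\sum_td_t^2\le1/18$. We can therefore take $\kappa=V=1.1$, which gives $K\le6$.

**Anonymous methods.** We show by induction that $z^{(t)}$ is constant on $S_{t-1}$ for $1\le t\le T$. This holds for $t=1$ because $D^\top x$ is constant.

Suppose that $z^{(i)}$ is constant on $S_{i-1}$. Then $\langle\pi_l,z^{(i)}\rangle=\langle\mathbf 1,z^{(i)}\rangle$ for all $l\ge i$, so the rows $l>i$ of $G$ are orthogonal to $z^{(i)}$. The rows $l\le i$ are constant on $S_i$, and hence so is $D^\top Dz^{(i)}$. Applying this for every $i\le t$ shows that all coordinates in $S_t$ have the same history. Thus $z^{(t+1)}$ is constant on $S_t$.

Now let $z=z^{(t)}$ with $t\le T$. It is constant on $S\cup B_T$, so its support is not $S$. Moreover, $\Sigma=\langle\mathbf 1,z\rangle$ equals $\langle\pi_T,z\rangle$. Summing the rows of $G$ and using Cauchy–Schwarz gives $\|Gz\|^2\ge6\Sigma^2/m$. Therefore

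$$
F(z)-F(0)=\tfrac12\|z\|^2+\tfrac12\|Gz\|^2-2\Sigma+\|z\|_1\ge\frac{7\Sigma^2}{2m}-\Sigma\ge-\frac m{14}.
$$

By (1), $F(0)-F^*\ge\frac12\|z^*\|^2\ge m/3$. Hence $F(z)-F^*\ge\frac{11}{14}(F(0)-F^*)$, which proves the claim. ∎
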